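# Local contamination bounds under risk constraints: a correction and an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Theorem 2 of Dupačová and Kopa (2012) asserts that the optimal value of a smooth, regular stochastic program is locally concave in the contamination parameter and lies below its initial tangent. These two assertions are false, even for convex expectation type problems, so the theorem cannot be proved as stated. We give a short proof of a corrected version. For twice continuously differentiable data, linearly independent active gradients and convergent optimal solutions, the optimal value is locally concave after subtraction of a quadratic term, and the published derivative formula holds. The proof uses linear equations and Taylor's formula in one variable. Under strict complementarity and the second order sufficient condition, the threshold for the quadratic coefficient is sharp, and for convex programs the convergence assumption is automatic.

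**Keywords** Contamination technique · Risk constraints · Optimal value function · Semiconcavity · CVaR

## 1 Introduction

Consider a stochastic program whose probability distribution $P$ is replaced by the mixture $P_t=(1-t)P+tQ$, $t\in[0,1]$:

$$\varphi(t)=\inf_{x\in\mathcal X}\{F_0(x,t)\mid F_j(x,t)\le 0,\ j=1,\dots,J\},\tag{1}$$

where

- $\mathcal X\subset\mathbb R^N$ is convex and independent of $t$,
- $Q$ is a given contaminating distribution,
- $F_j(x,t)$ abbreviates $F_j(x,P_t)$.

The program is of *expectation type* if $F_j(x,P)=E_Pf_j(x,\omega)$ for all $j$; its functions are then affine in $t$. It is *convex* if all $F_j(\cdot,t)$ are convex.

When the constraints are fixed and $F_0$ is concave in $t$, the function $\varphi$ is concave and its tangent is an upper bound; see Dupačová (1996). Dupačová and Kopa (2012), cited below as DK, sought a local extension to constraints that depend on the distribution. Their main result, Theorem 2, concerns twice differentiable programs that satisfy linear independence, strict complementarity and the second order sufficient condition at an optimal solution for $t=0$. It asserts that $\varphi$ is concave on some interval $[0,t_0]$, $t_0>0$, and that

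$$\varphi(t)\le\varphi(0)+t\varphi'(0^+),\qquad t\in[0,t_0].\tag{2}$$

For convex expectation type programs it also gives a formula for $\varphi'(0^+)$. Later work, such as Dupačová and Kopa (2014), stresses that distribution dependent constraints obstruct global bounds. The local bound (2) can fail as well.

*Example 1* (Counterexample) Minimize $x^2$ over $\mathbb R$ subject to $E_P\,\omega-x\le0$. Let $P$ and $Q$ be concentrated at $1$ and $2$, respectively. The program is smooth, convex and of expectation type. At its solution $x^*=1$, the constraint gradient is $-1$, the multiplier is $2$ and the Hessian of the Lagrange function is $2$. Thus all assumptions of DK hold. The contaminated constraint is $x\ge1+t$, so

$$\varphi(t)=(1+t)^2>1+2t=\varphi(0)+t\varphi'(0^+)\qquad\text{for all }t\in(0,1].$$

This is an instance of the classical convexity of the optimal value under right-hand side perturbations (Rockafellar 1970). It also locates the gap in DK, who reduce the problem to one with a fixed feasible set. The substitution $x=y+t$ does produce the fixed set $y\ge1$, but the new objective $(y+t)^2$ is no longer concave in $t$.

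The argument of DK combines the implicit function theorem, a reduction theorem of Robinson (1987) and a minimax formula of Gol'shtein (1970). The standard correct route is that of Fiacco (1983), reviewed by Pacaud (2025). One proves that the Jacobian of the optimality system is nonsingular, constructs a differentiable primal–dual trajectory, verifies its local optimality and differentiates the optimal value twice. Under the three conditions of DK, our corrected conclusions also follow from that theory, and we do not claim them as new sensitivity results.

Our contribution is the correction and a more elementary proof. In Sect. 2.1, a single inequality gives the corrected concavity, the upper bound and the derivative together. No implicit function theorem, sensitivity theorem or multipliers of perturbed problems are used.

The ingredients have earlier sources. Parabolic paths come from Ben-Tal and Zowe (1982), and Bonnans and Shapiro (2000, Chap. 4) use them for upper estimates of the optimal value. We start such a path at every nearby optimal solution. This yields touching parabolas, a familiar criterion for semiconcavity (Cannarsa and Sinestrari 2004). Quadratic programs for second derivatives of optimal values appear in Shapiro (1985). The stochastic dominance tests of DK are a separate topic and are not treated here.

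## 2 Contamination bounds

Let $x^*$ be optimal in (1) for $t=0$, and let $J_0=\{j\ge1\mid F_j(x^*,0)=0\}$. Throughout, $x^*$ is interior to $\mathcal X$, and all $F_j$ are twice continuously differentiable near $(x^*,0)$ in $\mathbb R^N\times[0,1]$. This is the setting of the argument in DK, whose optimality conditions contain no term for $\mathcal X$. A polyhedral $\mathcal X$ is handled by working in its affine hull and listing its inequalities among the constraints.

The symbols $\nabla$ and $\nabla^2$ refer to the joint variable $(x,t)$. Derivatives of the $F_j$ and of $L$ below are evaluated at $(x^*,0)$ unless an argument is shown. We write $M[z]=z^\top Mz$. The first assumption is linear independence:

**(LI)** The vectors $\nabla_xF_j$, $j\in J_0$, are linearly independent.

By the Karush–Kuhn–Tucker theorem, there are then unique $u_j\ge0$, $j\in J_0$, such that

$$L(x,t):=F_0(x,t)+\sum_{j\in J_0}u_jF_j(x,t)\qquad\text{satisfies}\qquad\nabla_xL=0.$$

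The other two assumptions of DK are:

**(SC)** $u_j>0$ for all $j\in J_0$.

**(SO)** $\nabla^2_{xx}L[d]>0$ whenever $d\ne0$ and $\nabla_xF_j^\top d=0$ for all $j\in J_0$.

For the upper bound we replace these two by convergence of optimal solutions:

**(C)** For all small $t\ge0$, problem (1) has an optimal solution $x_t$, and $x_t\to x_0=x^*$ as $t\downarrow0$.

Section 2.2 derives (C) from the assumptions of DK for convex programs, and in a local sense for all programs. Finally, put

$$\kappa:=\inf_d\bigl\{\nabla^2L[(d,1)]\ \big|\ \nabla F_j^\top(d,1)=0,\ j\in J_0\bigr\}.\tag{3}$$

Under (LI) this quadratic program is feasible, so $\kappa<+\infty$. If (SO) also holds, its objective is coercive on the feasible set and $\kappa$ is finite.

### 2.1 Upper bound and directional derivative

**Theorem 1** *Assume* (LI) *and* (C). *Then $\varphi'(0^+)=\partial_tL$. For every real $K>\kappa$ there is $t_0>0$ such that $\varphi(t)-Kt^2/2$ is concave on $[0,t_0]$ and*

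$$\varphi(t)\le\varphi(0)+t\varphi'(0^+)+\tfrac12Kt^2,\qquad t\in[0,t_0].\tag{4}$$

*In particular, if $\kappa<0$, then $\varphi$ is locally concave and* (2) *holds. For expectation type programs,*

$$\varphi'(0^+)=F_0(x^*,Q)+\sum_{j\in J_0}u_jF_j(x^*,Q)-F_0(x^*,P).\tag{5}$$

*Proof* Choose $d$ feasible in (3) and $\varepsilon>0$ with $\nabla^2L[(d,1)]+\varepsilon\sum_ju_j<K$. By (LI), some $e\in\mathbb R^N$ solves the linear equations

$$\nabla^2F_j[(d,1)]+\nabla_xF_j^\top e=-\varepsilon,\qquad j\in J_0.\tag{6}$$

Since $\nabla_xF_0=-\sum_ju_j\nabla_xF_j$, it follows that

$$\nabla^2F_0[(d,1)]+\nabla_xF_0^\top e=\nabla^2L[(d,1)]+\varepsilon\sum_ju_j<K.\tag{7}$$

For small $s\ge0$, let $d_s$ be the point nearest to $d$ that satisfies

$$\nabla F_j(x_s,s)^\top(d_s,1)=0,\qquad j\in J_0.\tag{8}$$

Write this system as $A_sd_s+c_s=0$. By (LI) and (C), $A_s$ has full row rank for small $s$, and

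$$d_s=d-A_s^\top(A_sA_s^\top)^{-1}(A_sd+c_s)\to d_0=d\qquad\text{as }s\downarrow0.$$

If $J_0$ is empty, take $e=0$ and $d_s=d$.

Now move $x_s$ along the parabola

$$y_s(t)=x_s+(t-s)d_s+\tfrac12(t-s)^2e,$$

and put $\psi_{j,s}(t)=F_j(y_s(t),t)$. The chain rule gives

$$\psi_{j,s}''(t)=\nabla^2F_j(y_s(t),t)\,[(d_s+(t-s)e,\,1)]+\nabla_xF_j(y_s(t),t)^\top e.$$

As $(s,t)\to(0,0)$, we have $y_s(t)\to x^*$. Hence $\psi_{j,s}''(t)$ tends to the left side of (6) for $j\in J_0$, and to that of (7) for $j=0$. There is therefore $t_0>0$ such that, for all $s,t\in[0,t_0]$, the point $y_s(t)$ lies in $\mathcal X$, satisfies the constraints with $j\notin J_0$, and

$$\psi_{j,s}''(t)<0\quad(j\in J_0),\qquad\psi_{0,s}''(t)<K.$$

For $j\in J_0$, the function $\psi_{j,s}$ is concave on $[0,t_0]$, and its derivative at $s$ vanishes by (8). Thus $\psi_{j,s}(t)\le\psi_{j,s}(s)\le0$, and $y_s(t)$ is feasible in (1) for the parameter $t$. Taylor's formula for $\psi_{0,s}$ now yields

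$$\boxed{\ \varphi(t)\le\varphi(s)+p_s(t-s)+\tfrac12K(t-s)^2,\qquad s,t\in[0,t_0],\ }\tag{9}$$

where $p_s=\nabla F_0(x_s,s)^\top(d_s,1)$.

All assertions follow from (9). After subtraction of $Kt^2/2$, its right side is affine in $t$, and equality holds when $s=t$. So $\varphi(t)-Kt^2/2$ is a minimum of affine functions and is concave.

Next, apply (9) with $(s,t)=(h,0)$ and with $(s,t)=(0,h)$, where $0<h\le t_0$:

$$p_h-\tfrac12Kh\le\frac{\varphi(h)-\varphi(0)}h\le p_0+\tfrac12Kh.$$

Since $p_h\to p_0$, the derivative $\varphi'(0^+)$ exists and equals $p_0$. Feasibility of $d$ in (3) gives $p_0=\nabla L^\top(d,1)=\partial_tL$. Inequality (4) is (9) with $s=0$.

For expectation type programs, $\partial_tF_j=F_j(x^*,Q)-F_j(x^*,P)$, and $F_j(x^*,P)=0$ for $j\in J_0$. This proves (5). □

#### 2.1.1 Comment

Suppose that (C) holds, the constraints with $j\in J_0$ do not depend on $t$, and $F_0$ is concave in $t$. Then $x_s$ itself is feasible for the parameter $t$ whenever $s$ and $t$ are small. Hence $\varphi(t)=\min_{s\in[0,t_0]}F_0(x_s,t)$ is concave on a small interval $[0,t_0]$, and no correction is needed. This classical argument covers the case of no active constraint, which is the case in which DK apply (2) in their Example 4.

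### 2.2 Convergence of optimal solutions

We use the textbook second order sufficiency theorem: a Karush–Kuhn–Tucker point satisfying (SC) and (SO) is a strict local minimizer (see Fiacco 1983). It is applied only to the unperturbed program.

**Lemma 1** *Assume* (LI), (SC) *and* (SO). *Then* (C) *holds when $\mathcal X$ is replaced by a sufficiently small closed ball centered at $x^*$. For convex programs,* (C) *holds with the original $\mathcal X$.*

*Proof* Take a closed ball $B\subset\mathcal X$ centered at $x^*$ on which the data are smooth for small $t$, and in which $x^*$ is the only optimal solution for $t=0$. By (LI), choose $w$ with $\nabla F_j^\top(w,1)=-1$ for all $j\in J_0$. For small $t$, the point $x^*+tw$ is feasible and lies in $B$. By compactness, the problem restricted to $B$ has an optimal solution $x_t$, and

$$F_0(x_t,t)\le F_0(x^*+tw,t)\to\varphi(0).$$

Every cluster point of $x_t$ as $t\downarrow0$ is thus feasible and optimal for $t=0$. Hence $x_t\to x^*$.

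For small $t$, the point $x_t$ is interior to $B$ and so is a local minimizer of (1). In a convex program it is a global minimizer. □

Theorem 1 and Lemma 1 prove formula (5), which is formula (20) of DK, under their assumptions.

For nonconvex programs, one must either assume (C) or take $\varphi$ to be the optimal value within $B$. Some such restriction is unavoidable. The unconstrained problem with $F_0(x,t)=(1-t)x^2-tx^4$ satisfies the three conditions of DK at $x^*=0$, yet $\varphi(t)=-\infty$ for every $t>0$.

### 2.3 Lower bound and sharpness

The next result shows that the threshold $\kappa$ in Theorem 1 cannot be lowered. Its proof is the usual normalization argument for second order conditions.

**Theorem 2** *Assume* (LI), (SC), (SO) *and* (C). *Then*

$$\varphi(t)=\varphi(0)+t\varphi'(0^+)+\tfrac12\kappa t^2+o(t^2)\qquad\text{as }t\downarrow0.\tag{10}$$

*Hence* (4) *fails for every $K<\kappa$ and every $t_0>0$. If $\kappa>0$, both* (2) *and concavity of $\varphi$ fail on every interval $[0,t_0]$, $t_0>0$.*

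*Proof* Put $R(t)=\varphi(t)-\varphi(0)-t\,\partial_tL$. Theorem 1 gives $\limsup_{t\downarrow0}2R(t)/t^2\le\kappa$. To prove (10), suppose that $R(t)\le Kt^2/2$ along a sequence $t\downarrow0$. We must show that $K\ge\kappa$.

Let $z_t=(x_t-x^*,t)$. Along a subsequence, $z_t/\|z_t\|$ tends to a unit vector $(d,\tau)$ with $\tau\ge0$. Since $x_t$ is feasible, $\varphi(t)=L(x_t,t)+\sum_{j\in J_0}u_j|F_j(x_t,t)|$. Expanding $L$ at $(x^*,0)$ gives

$$R(t)=\tfrac12\nabla^2L[z_t]+\sum_{j\in J_0}u_j|F_j(x_t,t)|+o(\|z_t\|^2)\le\tfrac12Kt^2.\tag{11}$$

By (SC), this forces $F_j(x_t,t)=O(\|z_t\|^2)$ for $j\in J_0$. Dividing by $\|z_t\|$ and passing to the limit, we obtain $\nabla F_j^\top(d,\tau)=0$.

Dropping the nonnegative sum in (11) and dividing by $\|z_t\|^2$ gives $\nabla^2L[(d,\tau)]\le K\tau^2$ in the limit. Condition (SO) excludes $\tau=0$. Thus $d/\tau$ is feasible in (3), and $\kappa\le K$.

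The remaining assertions follow from (10), because concavity of $\varphi$ would imply (2). □

#### 2.3.1 Comment

When $\kappa=0$, either outcome is possible. Minimize $x\pm x^4$ on $[-\frac12,\frac12]$ subject to $t-x\le0$. For both signs, the assumptions of Theorem 2 hold and $\kappa=0$, while $\varphi(t)=t\pm t^4$ for $t\le\frac12$. Concavity and (2) hold for the minus sign and fail for the plus sign.

### 2.4 Illustrative example

*Example 2* (Expected loss under a CVaR constraint) Invest a fraction $x\in[0,1]$ in a risky asset and keep the rest at zero return. Under $P$, the asset returns $-3$, $-1$ or $1$ percent with probabilities $0.05$, $0.15$ and $0.8$. We minimize the expected loss subject to the $\mathrm{CVaR}_{0.9}$ of the loss being at most $1$ percent.

(a) Let $Q$ be concentrated at the return $-1$. The worst tenth of the asset's loss distribution has mass $0.05(1-t)$ at $3$ and its remaining mass at $1$. Therefore

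$$F_0(x,t)=-\tfrac12(1-3t)x,\qquad F_1(x,t)=(2-t)x-1.$$

Here $x^*=\frac12$ and $u_1=\frac14$. Conditions (LI) and (SC) hold, and (SO) holds because the tangent space is $\{0\}$. The only feasible point of (3) is $d=\frac14$, which gives $\kappa=\frac58>0$. Indeed, for $t<\frac13$ the optimal solution is $x_t=1/(2-t)$, and

$$\varphi(t)=-\frac14+\frac58t+\frac{5t^2}{8(2-t)}.$$

The tangent underestimates the optimal expected loss for every $t\in(0,\frac13)$.

(b) Let $Q$ be concentrated at the return $-3$. For $t\le\frac1{19}$,

$$F_0(x,t)=-\tfrac12(1-7t)x,\qquad F_1(x,t)=(2+19t)x-1.$$

Now $d=-\frac{19}4$ and $\kappa=-\frac{627}8<0$, so Theorem 1 and Lemma 1 give (2). Thus, for the same unperturbed model, the validity of the tangent bound depends on the stress scenario.

## 3 Conclusions

The concavity assertion and the tangent bound in Theorem 2 of DK are false in general, while its derivative formula is correct. For twice continuously differentiable programs satisfying (LI) and (C), inequality (9) proves that formula and restores the other two assertions with a quadratic correction. Under the remaining assumptions of DK, the threshold $\kappa$ is sharp: the uncorrected assertions hold if $\kappa<0$, fail if $\kappa>0$, and may do either if $\kappa=0$. Computing $\kappa$ requires one equality constrained quadratic program at the unperturbed solution.
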